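\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}

\begin{document}
\title{\bf The Exact Tradeoff between Momentum and Asynchrony\\ in Nonconvex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous momentum stochastic gradient descent (Async-MSGD) has a step size $\eta$, a momentum parameter $\mu$ and a delay $\tau$. Liu, Li, Shi, Zhou and Zhao showed that on streaming PCA it tolerates delays $\tau\ll(1-\mu)^2/\sqrt\eta$. We prove that the true scale is $(1-\mu)/\eta$. For every $\mu$ and every fixed delay, we determine exactly which step sizes give convergence on all $L$-smooth nonconvex objectives. They are the step sizes that are stable on quadratics. Throughout this region the algorithm also finds second order stationary points at the serial rate, which raises the admissible delay in a run of $K$ iterations from order $K^{1/3}$ to order $K^{1/2}$. For streaming PCA with top eigenvalue $\lambda_1$, we prove convergence from every unit vector under arbitrary delays up to $(1-\mu)/(7\lambda_1\eta)$. The work per worker falls from more than $\epsilon^{-1/2}$ to $O(\log(1/\epsilon))$. We also derive the diffusion limit at this scale, which shows that the scale cannot be enlarged.
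\end{abstract}

\section{Introduction}

Large machine learning models are trained by minimizing a nonconvex function $F$ from noisy gradients. When many workers share a parameter server and do not wait for one another, each gradient is out of date by the time it is applied. With Polyak's momentum, the resulting algorithm, Async-MSGD, is
\begin{equation}\label{alg}
x_{k+1}=x_k+\mu(x_k-x_{k-1})-\eta\big(\nabla F(x_{k-\tau_k})+\xi_k\big),
\end{equation}
where $\mu\in[0,1)$, $\xi_k$ is the gradient noise, and $\tau_k\le\tau$ is the delay. The bound $\tau$ is roughly the number of workers.

Liu, Li, Shi, Zhou and Zhao \cite{liu} studied this algorithm on streaming PCA. Their main theorem says that the serial Ornstein--Uhlenbeck limit, and with it a linear speedup, persists for $\tau\lesssim(1-\mu)^2/\eta^{1/2-\gamma}$, where $\gamma>0$. The subject has advanced considerably since then, but three gaps remain.

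{\bf (A)} \emph{Exact thresholds are known only for linear dynamics.} Without momentum, first order convergence holds when $\eta L\tau$ is below a small constant \cite{lian,arjevani,stich}. Sufficient conditions with momentum appear in \cite{xu}, and modified algorithms can handle very irregular delays \cite{mishchenko,dahan}. On quadratics, the threshold for $\mu=0$ is $\eta L=2\sin\frac{\pi}{4\tau+2}$ \cite{levin}, and the case $\mu>0$ is studied in \cite{giladi,dream}. The latter paper also gives a frequency domain analysis of a different delayed method on strongly convex functions. Stability on quadratics need not imply convergence in general: without delay, the heavy ball method can cycle even on strongly convex functions \cite{lessard}.

{\bf (B)} \emph{Second order guarantees require short delays.} The best result we know, by Wang, Shen and Zhao \cite{wang}, has no momentum and allows $\tau=\widetilde O(K^{1/3})$ in $K$ iterations. This corresponds to $\tau\lesssim\eta^{-2/3}$.

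{\bf (C)} \emph{The diffusion limit at long delays has not been established for streaming PCA.} Stochastic delay equations have been used to model asynchronous SGD without momentum \cite{he,yu}. These works do not follow the algorithm from a saddle point to its stationary regime.

These gaps lead to one question:
\begin{center}
\emph{\textbf{Exactly how much asynchrony can a given momentum afford?}}
\end{center}
For a fixed delay $\tau\ge1$ and the class of $L$-smooth objectives, the answer is
\[
\eta L<(1-\mu)\,\vartheta(\mu,\tau),\qquad\text{where}\qquad \frac1\tau\le\vartheta(\mu,\tau)<\frac{\pi}{2\tau+1}
\]
and $\vartheta$ is given in \eqref{theta}. Theorem \ref{first} shows that this condition is necessary and sufficient. Theorem \ref{second} shows that it also suffices for escaping saddle points. For time-varying delays, both guarantees hold with $1/(\tau+\frac12)$ in place of $\vartheta$. For streaming PCA, Theorems \ref{pca} and \ref{sdde} extend the delay range of \cite{liu} to the optimal order $(1-\mu)/\eta$, and they cover the whole trajectory at once.

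Our analysis first removes the high frequency part of the noise, in the spirit of the virtual iterates of \cite{stich}. It then applies a deterministic energy inequality. That inequality is proved by a Popov-type frequency argument \cite{megretski,lessard}. The new point is that a single multiplier works all the way to the linear threshold, for every $\mu$ and every $\tau\ge1$.

\noindent\textbf{Notations}: We write $|\cdot|$ for Euclidean and operator norms, and $\|u\|^2=\sum_k|u_k|^2$ for sequences. The $i$-th coordinate of $v$ is $v^{(i)}$, and $e_1,\dots,e_d$ is the standard basis. The effective step size and the memory length are
\[
h=\frac{\eta}{1-\mu},\qquad m=\tau+\Big\lceil\frac1{1-\mu}\Big\rceil .
\]

\section{Async-MSGD and the Landscape of Streaming PCA}

In \eqref{alg} we take $x_k=x_0$ for $k\le0$. The delays $\tau_k\in\{0,\dots,\tau\}$ are deterministic, and $\tau\ge1$. Bounded random delays independent of the data are covered by conditioning.

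\begin{assumption}\label{smooth}
$\nabla F$ is $L$-Lipschitz and $\Delta=F(x_0)-\inf F<\infty$. The noise is $\xi_k=\xi(x_{k-\tau_k},X_k)$ with i.i.d.\ samples $X_k$, where $\EE\xi(x,X)=0$ and $\EE|\xi(x,X)|^2\le\sigma^2$ for all $x$.
\end{assumption}
Let $\cF_n$ be generated by $X_0,\dots,X_{n-1}$. For streaming PCA, the algorithm of \cite{liu} is
\begin{equation}\label{oja}
v_{k+1}=v_k+\mu(v_k-v_{k-1})+\eta(I-v_{k-\tau_k}v_{k-\tau_k}^\top)X_kX_k^\top v_{k-\tau_k}.
\end{equation}
It commutes with rotations, so we work in an eigenbasis of the covariance.

\begin{assumption}\label{data}
$X$ is bounded, and $\EE XX^\top=\Lambda={\rm diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$. Every unit eigenvector $v\perp e_1$ satisfies $\EE(X^{(1)}X^\top v)^2>0$.
\end{assumption}
The last condition is implicit in the escape time of \cite{liu}. It excludes, for example, data supported on the coordinate axes, for which saddle points are absorbing. For $i\ge2$ put $\gamma_i=\lambda_1-\lambda_i$ and $\alpha_i^2=\EE(X^{(1)}X^{(i)})^2$.

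Oja's flow is a gradient flow in a suitable metric \cite{yoshizawa}. Concretely, $x=\Lambda^{1/2}v$ turns \eqref{oja} into \eqref{alg} with
\begin{equation}\label{potential}
F(x)=\tfrac14|x|^4-\tfrac12x^\top\Lambda x,\qquad \xi(x,X)=-\Lambda^{1/2}(I-vv^\top)(XX^\top-\Lambda)v .
\end{equation}
The Hessian is $|x|^2I+2xx^\top-\Lambda$. The nonzero critical points correspond to the unit eigenvectors $v$. At the minimizers $\pm x^*=\pm\sqrt{\lambda_1}e_1$, the Hessian is $H^*={\rm diag}(2\lambda_1,\gamma_2,\dots,\gamma_d)$. We call the other nonzero critical points \emph{saddles}. At a saddle with $|x|^2=\lambda_i$, the smallest Hessian eigenvalue is $-\gamma_i$, with eigenvector $e_1$.

\section{Convergence Analysis}

Let $\omega_*$ be the unique solution in $(0,\frac\pi{2\tau})$ of the first equation below, and define $\vartheta$ by the second:
\begin{equation}\label{theta}
\tan(\tau\omega_*)\tan\frac{\omega_*}2=\frac{1-\mu}{1+\mu},\qquad
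\vartheta(\mu,\tau)=\frac{\sin\omega_*}{\sin(\tau\omega_*)}.
\end{equation}

\begin{assumption}\label{delay}
For some $\kappa\in(0,1)$, one of the following holds:
\[
\text{\rm(i)}\ \ \tau_k\equiv\tau\ \text{ and }\ hL\le(1-\kappa)\vartheta(\mu,\tau);\qquad\quad
\text{\rm(ii)}\ \ hL(\tau+\tfrac12)\le1-\kappa .
\]
\end{assumption}
Unless stated otherwise, the constants $c,C>0$ depend only on $\kappa$ and on an upper bound $\chi$ for $hL/(1-\mu)$. Assumption \ref{delay} implies $hL\le1$ and $hL\tau\le2$, so $hLm\le C$. For fixed $\mu$ and small $\eta$ one can take $\chi=1$. All proofs are in Appendix \ref{proofs}.

\subsection{Global Convergence}

We begin with the linear threshold, as in \cite{levin,giladi,dream}.

\begin{lemma}\label{roots}
For $a>0$, all roots of $z^{\tau-1}(z-1)(z-\mu)+a$ lie in the open unit disc if and only if $a<a_*:=(1-\mu)\vartheta$. Moreover $1/\tau\le\vartheta\le2\sin\frac\pi{4\tau+2}$, and $\tau\vartheta\to\pi/2$ as $(1-\mu)\tau\to\infty$.
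\end{lemma}

The next lemma is the key step. It shows that nonlinearity and nonconvexity do not lower this threshold.

\begin{lemma}\label{energy}
Let $\nabla F$ be $L$-Lipschitz and let Assumption \ref{delay} hold. Suppose $y_k=x_0$ for $k\le0$, and that $u_k=y_{k+1}-y_k$ and $g_k=\nabla F(y_k)$ satisfy
\begin{equation}\label{perturbed}
u_k=\mu u_{k-1}-\eta(g_{k-\tau_k}+\zeta_k),\qquad k\ge0,
\end{equation}
for an arbitrary sequence $\zeta_k$. Then for every $K$,
\[
\sum_{0\le k<K}\Big(\frac{|u_k|^2}h+h|g_k|^2\Big)\le C\Big(\Delta+h\sum_{0\le k<K}|\zeta_k|^2\Big).
\]
In case {\rm(ii)} we also have $F(y_K)\le F(x_0)+Ch\sum_{0\le k<K}|\zeta_k|^2$.
\end{lemma}

\begin{theorem}\label{first}
Under Assumptions \ref{smooth} and \ref{delay}, for every $K\ge1$,
\[
\frac1K\sum_{k=0}^{K-1}\EE|\nabla F(x_k)|^2\le C\,\mathcal E_K,\qquad \mathcal E_K:=\frac{\Delta}{hK}+hL\sigma^2 .
\]
Conversely, if $\tau_k\equiv\tau$ and $hL\ge\vartheta(\mu,\tau)$, then $\EE|\nabla F(x_k)|^2\to\infty$ for $F(x)=Lx^2/2$ and any centered i.i.d.\ noise of positive variance.
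\end{theorem}
The quantity $\mathcal E_K$ is the usual bound for serial SGD with step size $h$. It does not involve $\tau$.

\subsection{Local Algorithmic Dynamics}

We turn to streaming PCA. As in \cite{liu}, we fix $\mu$ and the data distribution and let $\eta\to0$.

\begin{theorem}\label{pca}
Let Assumption \ref{data} hold, together with one of the following:
\begin{itemize}
\item[\rm(a)] $v_0$ is any unit vector, and the delays are arbitrary with $\tau\le\dfrac{1-\mu}{7\lambda_1\eta}$.
\item[\rm(b)] $\tau_k\equiv\tau\le\Big(\dfrac\pi4-\kappa\Big)\dfrac{1-\mu}{\lambda_1\eta}$ for a fixed $\kappa>0$, and $|v_0-e_1|\le\delta_0$, where $\delta_0>0$ is a small constant independent of $\eta$ and $\tau$.
\end{itemize}
Let $K=\lceil C\log(1/h)/(h\gamma_2)\rceil$, and let $s$ be the sign of $v_K^{(1)}$. For each $\nu\in(0,1)$, with probability at least $1-\nu-o(1)$,
\[
|sv_K-e_1|^2\le\frac{Ch}{\nu}\sum_{i=2}^d\frac{\alpha_i^2}{\gamma_i}.
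\]
The constant $C$ is absolute in case {\rm(a)} and depends only on $\kappa$ in case {\rm(b)}.
\end{theorem}

Write $\phi=\sum_{i\ge2}\alpha_i^2$. For accuracy $\epsilon$, take $h\asymp\epsilon\gamma_2/\phi$ and the largest $\tau$ allowed in (a). The number of samples and the effective iteration complexity are then
\[
K\asymp\frac{\phi}{\gamma_2^2\epsilon}\log\frac1\epsilon,\qquad
\frac K\tau\asymp\frac{\lambda_1}{\lambda_1-\lambda_2}\log\frac1\epsilon .
\]
The second expression is the familiar iteration bound for the power method. The corresponding bound in \cite{liu} has order $\epsilon^{-1/2-\gamma}$. Our proof uses the three phases identified there.

\medskip\noindent{\bf $\bullet$ Phase III: Near the Optima.} For a symmetric matrix or a scalar $H$, consider
\begin{equation}\label{linear}
d_{k+1}=d_k+\mu(d_k-d_{k-1})-\eta Hd_{k-\tau_k}+\eta f_k .
\end{equation}
Define $G^H_{k,j}$ by writing the solution with zero history as $d_k=h\sum_{j<k}G^H_{k,j}f_j$. We measure the state by $N_k=\max_{k-\tau\le j\le k}|d_j|+|d_k-d_{k-1}|/(1-\mu)$.

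\begin{lemma}\label{stable}
Let Assumption \ref{delay} hold and let $H=\lambda\in(0,L]$. If $f_k=0$ for $k\ge n$, then $N_k\le Ce^{-ch\lambda(k-n)}N_n$ for $k\ge n$. In particular, $|G^\lambda_{k,j}|\le Ce^{-ch\lambda(k-j)}$.
\end{lemma}

This lemma leads to a limit in which the delay survives:
\begin{equation}\label{limit}
dU(t)=-\gamma_iU(t-r)\,dt+\alpha_i\,dB_t .
\end{equation}
We use the following facts from K\"uchler and Mensch \cite{km}. Let $\Gamma'(t)=-\gamma_i\Gamma(t-r)$, with $\Gamma(0)=1$ and $\Gamma=0$ on $(-\infty,0)$. The solution of \eqref{limit} with zero history at time $t_0$ is $\alpha_i\int_{t_0}^t\Gamma(t-t')\,dB_{t'}$. We have $\Gamma\in L^2$ if and only if $\gamma_ir<\pi/2$. In that case $\Gamma$ decays exponentially, and $t_0=-\infty$ gives the stationary solution, whose variance is
\begin{equation}\label{variance}
\frac{\alpha_i^2}{2\gamma_i}\cdot\frac{1+\sin(\gamma_ir)}{\cos(\gamma_ir)} .
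\end{equation}

\begin{theorem}\label{sdde}
Let Assumption \ref{data} hold, let $i\ge2$, and suppose $\sup_k|h\tau_k-r|\to0$ for some $r\ge0$.
\begin{itemize}
\item[\rm(1)] In either case of Theorem \ref{pca}, $h^{-1/2}sv^{(i)}_{K+\lfloor t/h\rfloor}$ converges weakly, on compact time intervals, to the stationary solution of \eqref{limit}.
\item[\rm(2)] For every $r$, if $v_0=e_1$, then $h^{-1/2}v^{(i)}_{\lfloor t/h\rfloor}$ converges weakly to the solution of \eqref{limit} with zero history. If $\gamma_ir\ge\pi/2$, its variance tends to infinity with $t$.
\item[\rm(3)] If $\tau_k\equiv\tau$ and $\lambda_1h\tau\ge\pi/4$, the linearization at $e_1$ of the noiseless version of \eqref{oja} is not asymptotically stable.
\end{itemize}
\end{theorem}
The case $r=0$ is, after rescaling, the Ornstein--Uhlenbeck limit of \cite{liu}. That limit therefore holds whenever $\tau=o((1-\mu)/\eta)$, and it fails for every $r>0$. Part (2) shows that the order $(1-\mu)/\eta$ is optimal. Part (3) shows that $\pi/4$ is the exact constant for linear stability.

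\medskip\noindent{\bf $\bullet$ Phase II: Between Stationary Points.} By Lemma \ref{energy}, only $O(1/h)$ iterations are spent away from the critical points. During them the first coordinate loses at most a constant factor. Near any saddle it grows exponentially, once it exceeds the noise level.

\medskip\noindent{\bf $\bullet$ Phase I: Leaving Saddle Points.} To get above the noise level we compare two runs of the algorithm, an idea from \cite{jin} that is also used in \cite{wang}. As in \cite{daneshmand}, noise is needed only along the most unstable direction.

\begin{lemma}\label{escape}
Let Assumptions \ref{smooth} and \ref{delay} hold, with $F\in C^2$ and $\EE|\xi(x,X)|^4\le\sigma^4$. Let $H$ be symmetric with spectrum in $[-\gamma,L]$, where $0<\gamma\le L$, and let $He=-\gamma e$ with $|e|=1$. Let $\cU$ be a convex set of width at most $\ell$ in direction $e$, on which $|\nabla^2F-H|\le\delta$ and $\EE\langle e,\xi(x,X)\rangle^2\ge\sigma_0^2>0$. The objects $H,e,\cU$ may depend on $\cF_n$. If
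\[
T\ge\frac C{h\gamma}\log\Big(2+\frac\ell{\sigma_0}\sqrt{\frac Lh}\Big)\qquad\text{and}\qquad\delta hT\le c,
\]
then $\PP(x_k\in\cU\text{ for all }n-\tau\le k\le n+T\mid\cF_n)\le1-c$. Here $c$ and $C$ may also depend on $\sigma/\sigma_0$.
\end{lemma}

\section{Extension to General Saddle Points}

Lemmas \ref{energy} and \ref{escape} do not use the structure of PCA. Together they give a general second order guarantee.

\begin{theorem}\label{second}
Let Assumptions \ref{smooth} and \ref{delay} hold. Suppose $\nabla^2F$ is $\rho$-Lipschitz, and that $\EE|\xi(x,X)|^4\le\sigma^4$ and ${\rm Cov}\,\xi(x,X)\succeq\sigma_0^2I\succ0$ for all $x$. Put $\iota_0=\log(2+L^{3/2}/(\rho\sigma_0\sqrt h))$. For $\gamma\in(0,L]$ and $K\ge C\iota_0/(h\gamma)$,
\[
\frac1K\sum_{n=0}^{K-1}\PP\big(\lambda_{\min}(\nabla^2F(x_n))\le-\gamma\big)\le\frac{C\rho^2\iota_0^4}{\gamma^4}\,\mathcal E_K ,
\]
where $C$ may also depend on $\sigma/\sigma_0$.

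This extra dependence disappears if $\xi$ is the sum of a centered term $\xi^0$ and an independent $N(0,\sigma_0^2I)$ perturbation, where $\EE|\xi^0(x,X)-\xi^0(x',X)|^2\le L_0^2|x-x'|^2$ and $hL_0^2\iota_0\le c\gamma$.
\end{theorem}

Take $h=\sqrt{\Delta/(L\sigma^2K)}$ and $\gamma=\sqrt{\rho\epsilon}$ with $\epsilon$ small. By Theorems \ref{first} and \ref{second}, with $K=\widetilde O(L\Delta\sigma^2/\epsilon^4)$ a uniformly chosen iterate satisfies $|\nabla F|\le\epsilon$ and $\nabla^2F\succeq-\sqrt{\rho\epsilon}\,I$ with probability at least $3/4$. The admissible delay has order $1/(hL)=\sigma\sqrt{K/(L\Delta)}$. The perturbed setting is the one in which \cite{wang} obtained $\widetilde O(K^{1/3})$. By Theorem \ref{first}, the range of fixed delays cannot be enlarged at this step size.

\section{Comparison with Numerical Experiments}

We ran no new simulations, but the threshold can be compared with the PCA experiment in \cite{liu}, where $\lambda_1=4$ and $\eta=0.0005$. That paper reports the delay at which the error begins to deteriorate. We evaluate \eqref{theta} with $L=2\lambda_1$ and fit no parameters.
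\begin{center}
\begin{tabular}{l|ccccc}
$\mu$&0.7&0.8&0.85&0.9&0.95\\\hline
Delay reported in \cite{liu}&120&80&60&30&10\\
Largest $\tau$ with $2\lambda_1h<\vartheta(\mu,\tau)$&115&74&53&32&13\\
$(1-\mu)^2/\sqrt\eta$&4.0&1.8&1.0&0.4&0.1
\end{tabular}
\end{center}

\section{Open Questions}

{\bf (A)} For PCA, our global constant is $1/7$ and the local one is $\pi/4$. We do not know whether convergence from every unit vector persists up to $\pi/4$ for fixed delays. Theorem \ref{first} does not settle this, because the curvature of \eqref{potential} can exceed $2\lambda_1$ away from the optima.

{\bf (B)} For time-varying delays, Assumption \ref{delay}(ii) is within a factor $\pi/2$ of optimal. The exact boundary is open, and we do not treat unbounded delays.

{\bf (C)} Theorems \ref{first} and \ref{second} are nonasymptotic, but the PCA theorems fix the distribution and let $\eta\to0$. A version in which the dimension grows would be of interest.

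\appendix
\section{Proofs of the Main Results}\label{proofs}

\subsection{Proof of Lemma \ref{roots}}
For $\omega\in[0,\pi]$ put $t=4\sin^2(\omega/2)$ and write $e^{i\omega/2}-\mu e^{-i\omega/2}=De^{i\psi}$. Then
\[
D^2=(1-\mu)^2+\mu t,\qquad \tan\psi=\frac{1+\mu}{1-\mu}\tan\frac\omega2,\qquad \frac\omega2\le\psi\le\frac\pi2 .
\]
Set $M=tD^2$ and $\theta=\tau\omega+\psi$. Both increase strictly with $\omega$, and $\theta$ runs from $0$ to $(\tau+\frac12)\pi$. Equation \eqref{theta} says that $\theta(\omega_*)=\pi/2$. Since $D\cos\psi=(1-\mu)\cos(\omega/2)$, we get $M(\omega_*)=a_*^2$.

At $z=e^{i\omega}$ we have $z^{\tau-1}(z-1)(z-\mu)=i\sqrt Me^{i\theta}$. So the image of the unit circle crosses the negative real axis only counterclockwise, and the crossing nearest to $0$ is at $-a_*$. If $-a$ lies on this curve, there is a root on the circle. Otherwise, by the argument principle, the number of roots in the disc is the number of crossings to the left of $-a$. For small $a>0$ all roots are in the disc, since the root near $1$ is $1-a/(1-\mu)+O(a^2)$. This proves the first claim.

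Next, $\omega_*\le\pi/(2\tau+1)$ because $\psi\ge\omega/2$. The ratio $\sin\omega/\sin(\tau\omega)$ is nondecreasing on $(0,\frac\pi{2\tau})$, which gives both bounds on $\vartheta$. If $(1-\mu)\tau\to\infty$, then \eqref{theta} forces $\tau\omega_*\to\pi/2$, so $\tau\vartheta\to\pi/2$. \qed

\subsection{Proof of Lemma \ref{energy}}
Put $B=\Delta+h\|\zeta\|^2$. Sequence norms are over $0\le k<K$ until Step 4. Recall that $|g_0|^2\le2L\Delta$.

\emph{Step 1: It suffices to bound $u$.} By \eqref{perturbed}, $u_k=-\eta\sum_{j=0}^k\mu^j(g_{k-j-\tau_{k-j}}+\zeta_{k-j})$. Since $|g_{i+1}-g_i|\le L|u_i|$,
\[
|hg_k+u_k|\le\eta L\sum_{j\ge0}\mu^j\sum_{i=1}^{j+\tau}|u_{k-i}|+\eta\sum_{j=0}^k\mu^j|\zeta_{k-j}|+h\mu^{k+1}|g_0| .
\]
Young's convolution inequality and $hLm\le C$ give
\begin{equation}\label{gbound}
h\|g\|\le(1+hLm)\|u\|+h\|\zeta\|+h\sqrt m\,|g_0|\le C\big(\|u\|+\sqrt{hB}\big).
\end{equation}
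It remains to show that $\|u\|^2\le ChB$.

\emph{Step 2: Case (ii).} Smoothness gives
\[
F(y_{k+1})-F(y_k)\le\langle g_{k-\tau_k},u_k\rangle+L|u_k|\sum_{i=1}^\tau|u_{k-i}|+\frac L2|u_k|^2 .
\]
Substitute $g_{k-\tau_k}=-(u_k-\mu u_{k-1})/\eta-\zeta_k$, sum over $k$, and apply Cauchy--Schwarz. This yields $F(y_K)-F(x_0)\le-\frac\kappa h\|u\|^2+\|\zeta\|\|u\|$, which proves both claims in case (ii).

\emph{Step 3: A multiplier for case (i).} Keep the notation of the previous proof, and let $P=\cos(\omega/2)D\cos\theta$. We claim that there is a number $b$ such that
\begin{equation}\label{fdi}
\tau/4\le ba_*\le\tau\qquad\text{and}\qquad P+b(M-a_*^2)\ge0\ \text{ on }[0,\pi].
\end{equation}
We have $2P=\cos(\tau+1)\omega+(1-\mu)\cos\tau\omega-\mu\cos(\tau-1)\omega$, so $P$ is a polynomial of degree $\tau+1$ in $t$. It is positive at $t=0$. It vanishes at the points $t_1<\dots<t_{\tau+1}=4$ where $\theta=\frac\pi2,\frac{3\pi}2,\dots,(\tau+\frac12)\pi$. Hence
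\[
P=(t_1-t)Q(t),\qquad M-a_*^2=(t-t_1)R(t),
\]
where $Q$ is a positive multiple of $\prod_{j\ge2}(t_j-t)$ and $R(t)=(1-\mu)^2+\mu(t+t_1)$.

Choose $b=Q(t_1)/R(t_1)$, and mark values at $\omega_*$ with a star. Differentiating $P$ gives $Q(t_1)=D_*\theta'_*/(2\sqrt{t_1})$. Since $a_*=\sqrt{t_1}D_*$, we get $ba_*=D_*^2\theta'_*/(2R(t_1))$. Now $D_*^2\le R(t_1)\le2D_*^2$, and
\[
\theta'_*=\tau+\frac{\sin2\psi_*}{2\sin\omega_*}=\tau+\frac{\sin2\tau\omega_*}{2\sin\omega_*}\in[\tau,2\tau].
\]
This proves the bounds on $ba_*$.

The second part of \eqref{fdi} reads $(t-t_1)(bR(t)-Q(t))\ge0$. On $[0,t_2]$ it holds because $bR-Q$ is increasing and vanishes at $t_1$. If $\tau\ge2$, it holds on $[t_2,t_3]$ because $Q\le0$ there. For $t>t_3$ we have $\theta\ge5\pi/2$, so $\omega\ge2\pi/\tau$ and $t\ge16/\tau^2$. Also $t_1\le\omega_*^2\le\pi^2/(4\tau^2)$ and $R\ge D^2\ge DD_*$. Therefore
\[
(t-t_1)\,bR\ge\frac{16-\pi^2/4}{\tau^2}\cdot\frac{\tau D}{4\sqrt{t_1}}\ge\frac{16-\pi^2/4}{2\pi}\,D\ge D\ge|P| .
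\]
This proves \eqref{fdi}.

\emph{Step 4: Extension to all times.} From time $K$ on, set $\zeta_k=0$ and compute values and gradients from
\[
\widetilde F(y)=F(y_K)+\langle g_K,y-y_K\rangle+\tfrac L2|y-y_K|^2\ \ge\ \inf F .
\]
Let $F_k$ denote $F(y_k)$ for $k\le K$ and $\widetilde F(y_k)$ for $k\ge K$. After time $K+\tau$ the recursion is linear, so $u_k$ and $g_k$ decay geometrically by Lemma \ref{roots}. Keep $u_k=0$ for $k<0$ and $g_k=g_0$ for $-\tau\le k\le0$. For $k<-\tau$, redefine $g_k=\max(2+k/\tau,0)\,g_0$. These values do not enter \eqref{perturbed}.

Norms are now over $\mathbb Z$. Step 1 applies on $k\ge0$, and $h\tau|g_0|^2\le4\Delta$, so \eqref{gbound} still gives $h\|g\|\le C(\|u\|+\sqrt{hB})$. Define $p_k=-\eta\sum_{j\ge0}\mu^jg_{k-\tau-j}$ for all $k\in\mathbb Z$. By Young's inequality,
\begin{equation}\label{up}
\|u-p\|^2\le h^2\big(\|\zeta\|^2+\tau|g_0|^2\big)\le4hB .
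\end{equation}

\emph{Step 5: Summation.} Put $\bar g_k=(g_k+g_{k+1})/2$, $\dot g_k=g_{k+1}-g_k$, $L_*=a_*/\eta$ and $\beta=b\eta$. Then $L\le(1-\kappa)L_*$ and $\tau/4\le\beta L_*\le\tau$. For $k\ge0$,
\begin{equation}\label{interp}
F_{k+1}-F_k-\langle\bar g_k,u_k\rangle\le\frac L4|u_k|^2-\frac{|\dot g_k|^2}{4L}\le\beta\big(LL_*|u_k|^2-|\dot g_k|^2\big).
\end{equation}
The first inequality is the interpolation inequality for smooth functions \cite{taylor}. It is the standard bound $\Phi(y)\ge\Phi(x)+\langle\nabla\Phi(x),y-x\rangle+\frac1{4L}|\nabla\Phi(y)-\nabla\Phi(x)|^2$ for the convex $2L$-smooth function $\Phi=\frac L2|\cdot|^2-F$, and likewise for $\widetilde F$. The second uses $L\le L_*$, $\beta\ge1/(4L_*)$ and $|\dot g_k|^2\le LL_*|u_k|^2$.

The Fourier transforms satisfy $\widehat{\bar g}=-\eta^{-1}\cos(\omega/2)De^{i\theta}\,\widehat p$ and $|\widehat{\dot g}|^2=\eta^{-2}M|\widehat p|^2$. By Parseval's identity and \eqref{fdi},
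\begin{equation}\label{parseval}
-\sum_{k\in\mathbb Z}\langle\bar g_k,p_k\rangle+\beta\big(\|\dot g\|^2-L_*^2\|p\|^2\big)=\frac1{\pi\eta}\int_0^\pi\big(P+b(M-a_*^2)\big)|\widehat p|^2\,d\omega\ge0 .
\end{equation}
Sum \eqref{interp} over $k\ge0$ and combine it with \eqref{parseval}. Since $\beta\sum_{k<0}|\dot g_k|^2=\beta|g_0|^2/\tau\le2\Delta$, we obtain
\[
\beta L_*^2\big(\|p\|^2-(1-\kappa)\|u\|^2\big)\le3\Delta+\|g\|\,\|u-p\| .
\]
Here $\beta L_*^2\ge\tau\vartheta/(4h)\ge1/(4h)$ and $\|p\|^2\ge\|u\|^2-2\|u\|\|u-p\|$. With \eqref{gbound} and \eqref{up}, this gives $\kappa\|u\|^2\le C(hB+\sqrt{hB}\,\|u\|)$. Hence $\|u\|^2\le ChB$. \qed

\subsection{Proof of Theorem \ref{first}}
Let $w_k=z_k=0$ for $k\le0$, and define
\begin{equation}\label{filter}
w_{k+1}=(1-hL)w_k+\xi_k,\qquad z_k=\mu z_{k-1}-\eta w_k,\qquad y_k=x_k-z_k .
\end{equation}
Direct substitution shows that $y_k$ satisfies \eqref{perturbed} with
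\[
\zeta_k=hLw_k+\nabla F(x_{k-\tau_k})-\nabla F(y_{k-\tau_k}).
\]
The $\xi_k$ are martingale differences, so $\EE|w_k|^2\le\sigma^2/(hL)$. Consequently $\EE|z_k|^2\le h\sigma^2/L$ and $\EE|\zeta_k|^2\le4hL\sigma^2$. Lemma \ref{energy} now gives
\begin{equation}\label{mean}
\frac1K\sum_{k=0}^{K-1}\EE\Big(\frac{|u_k|^2}{h^2}+|g_k|^2\Big)\le C\mathcal E_K .
\end{equation}
The upper bound follows from $|\nabla F(x_k)|\le|g_k|+L|z_k|$.

For the converse, ${\rm Var}(x_k)=\eta^2{\rm Var}(\xi_0)\sum_{j<k}c_j^2$, where $\sum_jc_jz^j=1/\big((1-z)(1-\mu z)+\eta Lz^{\tau+1}\big)$. By Lemma \ref{roots}, this function has a pole in the closed unit disc. Hence $\sum_jc_j^2=\infty$. \qed

\subsection{Proof of Lemma \ref{stable}}
Shift time so that $n=0$, and write $k_+=\max(k,0)$. Let $y_k=d_k+\frac{\mu^{k+1}}{1-\mu}(d_0-d_{-1})$ for $k\ge0$, and $y_k=y_0$ for $k<0$. Then $|d_k-y_k|\le3N_0\mu^{k_+}$ for $k\ge-\tau$, with $0^0=1$. The sequence $y$ satisfies \eqref{perturbed} for $F(y)=\lambda y^2/2$, with $\zeta_k=\lambda(d-y)_{k-\tau_k}$. Since $h\|\zeta\|^2\le9h\lambda^2mN_0^2\le C\lambda N_0^2$, Lemma \ref{energy} gives
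\[
\|u\|^2\le Ch\lambda N_0^2,\qquad \|y\|^2\le CN_0^2/(h\lambda),
\]
with norms over $k\ge0$. Thus $y_k^2\le y_0^2+2\|y\|\|u\|\le CN_0^2$, and then $|u_k|\le Ch\lambda N_0$ by \eqref{perturbed}. Also
\[
N_k\le|y_k|+\sum_{i=1}^\tau|u_{k-i}|+\frac{|u_{k-1}|}{1-\mu}+4N_0\mu^{(k-\tau)_+}.
\]
Since $h\lambda m\le C$, we get $N_k\le CN_0$ and $\sum_kN_k^2\le CN_0^2/(h\lambda)$.

We finish with Datko's classical argument. Both bounds hold from any starting time, so $kN_k^2\le C\sum_{j<k}N_j^2\le CN_0^2/(h\lambda)$. Hence the state halves every $C/(h\lambda)$ steps. Finally, $G^\lambda_{\cdot,j}$ has $N_{j+1}\le2$ and is unforced from time $j+1$. \qed

\subsection{Proof of Lemma \ref{escape}}
\emph{Step 1: The unstable direction.} Let $\varphi$ solve \eqref{linear} with $H=-\gamma$, $f=0$ and $\varphi_k=1$ for $k\le0$. Then $\varphi_{k+1}-\varphi_k=\eta\gamma\sum_{i=0}^k\mu^{k-i}\varphi_{i-\tau_i}$, which lies in $[0,h\gamma\varphi_k]$. Since $\mu^{m-\tau}\le\frac12$, for $k\ge m$ it is at least $\frac12h\gamma\varphi_{k-m}\ge ch\gamma\varphi_k$. Therefore
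\begin{equation}\label{growth}
ce^{ch\gamma(k-j)}\le\varphi_k/\varphi_j\le e^{h\gamma(k-j)},\qquad k\ge j\ge0 .
\end{equation}
For $k\ge j$ we have the Volterra equations
\begin{align*}
G^{-\gamma}_{k,j}&=1-\mu^{k-j}+h\gamma\sum_{i=j}^{k-1}(1-\mu^{k-i})G^{-\gamma}_{i-\tau_i,j},\\
\varphi_k&=q_{k,j}+h\gamma\sum_{i=j}^{k-1}(1-\mu^{k-i})\varphi_{i-\tau_i},
\end{align*}
where $q_{k,j}=1+h\gamma\sum_{i=0}^{j-1}(1-\mu^{k-i})\varphi_{i-\tau_i}\in[\varphi_j,(1+\chi)\varphi_j]$. The kernels are nonnegative. Induction on $k$ gives $0\le G^\lambda_{k,j}\le G^{-\gamma}_{k,j}\le\varphi_k/\varphi_j$ for $\lambda\in[-\gamma,0]$.

Moreover $G^{-\gamma}_{k,j}\ge1-\mu^{k-j}\ge\frac12$ for $k\ge j+m-\tau$. The same induction, started at $j+m$, gives $G^{-\gamma}_{k,j}\ge\varphi_k/(2(1+\chi)\varphi_{j+m})$. Using Lemma \ref{stable} for the positive eigenvalues, we conclude that
\begin{equation}\label{green}
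|G^H_{k,j}|\le C\varphi_k/\varphi_j\quad(k\ge j),\qquad G^{-\gamma}_{k,j}\ge c\,\varphi_k/\varphi_j\quad(k\ge j+m).
\end{equation}

\emph{Step 2: Two runs.} Condition on $\cF_n$. We may assume $x_{n-\tau},\dots,x_n\in\cU$. Let $x$ and $x'$ be independent continuations. Until one of them leaves $\cU$, the difference $d=x-x'$ solves \eqref{linear} with zero history and
\[
f_k=\epsilon_k+E_kd_{k-\tau_k},\qquad \epsilon_k=\xi_k'-\xi_k,\qquad |E_k|\le\delta .
\]
From the exit time on, continue $d$ with $E_k=0$ and $\epsilon_k=\pm\sigma_0e$, using independent fair signs. Then the $\epsilon_k$ are martingale differences. Their conditional fourth moments are at most $16\sigma^4$, and their conditional variances along $e$ are at least $\sigma_0^2$.

Let $A=\sqrt{h/\gamma}$ and $W=\max_{n\le k\le n+T}(\EE|d_k|^2)^{1/2}\varphi_n/\varphi_k$. By \eqref{growth} and \eqref{green}, $W\le C\sigma A+C\delta hTW$. So $W\le C\sigma A$ when $\delta hT$ is small. Write
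\[
\frac{\varphi_n}{\varphi_{n+T}}\langle e,d_{n+T}\rangle=Z+Z',\qquad Z=\frac{h\varphi_n}{\varphi_{n+T}}\sum_{j=n}^{n+T-1}G^{-\gamma}_{n+T,j}\langle e,\epsilon_j\rangle .
\]
Then $\EE Z'^2\le C(\delta hT\sigma A)^2$. Since $T\ge m+1/(h\gamma)$, the bounds \eqref{growth} and \eqref{green} give $\EE Z^2\ge c\sigma_0^2A^2$. Burkholder's inequality gives $\EE Z^4\le C\sigma^4A^4$.

Apply the Paley--Zygmund inequality to $Z^2$ and Chebyshev's inequality to $Z'$. If $\delta hT$ is small enough, then with probability at least $c$,
\[
|\langle e,d_{n+T}\rangle|\ge c\sigma_0\sqrt{h/L}\,e^{ch\gamma T}>\ell .
\]
On this event one of the runs has left $\cU$. The two runs have the same law, so each leaves with probability at least $c/2$. \qed

\subsection{Proof of Theorem \ref{pca}}
Put $\iota=\log(1/h)$ and $\bar K=\lceil\iota^2/h\rceil$. In this proof and the next, $O(\cdot)$ and $c',C'$ may depend on $\mu$, $\kappa$ and the distribution, but not on $\eta$, $v_0$ or the delays. ``W.h.p.'' means with probability $1-o(1)$.

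\emph{Truncation.} In \eqref{potential}, replace $|x|^4/4$ by $q(|x|)$, where $q(0)=q'(0)=0$ and $q''(t)=\min(3t^2,6\lambda_1)$. Set the noise to zero outside the ball $|x|^2\le2\lambda_1$. Nothing changes inside the ball. The new $F$ is $C^2$ and $6\lambda_1$-smooth, it is nonnegative outside the ball, and the noise is bounded. We analyze the truncated algorithm and show that w.h.p.\ it stays in the ball up to time $\bar K$.

We start with case (a). For small $h$, Assumption \ref{delay}(ii) holds with $L=6\lambda_1$, $\kappa=1/8$ and $\chi=1$. Since $|v_0|=1$,
\[
F(x_0)=\tfrac14(v_0^\top\Lambda v_0)^2-\tfrac12v_0^\top\Lambda^2v_0\le-\lambda_d^2/4 .
\]
Use the decomposition \eqref{filter}. By Azuma's inequality and a union bound, w.h.p.\ $|w_k|=O(\sqrt{\iota/h})$ for all $k\le\bar K$. Call this the good event. On it, $|z_k|+|\zeta_k|=O(\sqrt{h\iota})$, so $h\sum_{k<\bar K}|\zeta_k|^2=o(1)$. Lemma \ref{energy} then gives
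\begin{equation}\label{budget}
F(x_k),\,F(y_k)\le-\lambda_d^2/8\quad(k\le\bar K),\qquad \sum_{k<\bar K}\Big(\frac{|u_k|^2}h+h|g_k|^2\Big)=O(1).
\end{equation}
In particular, $x_k$ and $y_k$ stay in the ball and away from $0$.

Let $\mathcal C$ be the set of nonzero critical points. On $\{F\le-\lambda_d^2/8\}$,
\begin{equation}\label{eb}
{\rm dist}(x,\mathcal C)=O(|\nabla F(x)|).
\end{equation}
Indeed, $|\nabla F(x)|^2=\sum_i(|x|^2-\lambda_i)^2(x^{(i)})^2$. If $\lambda$ is an eigenvalue nearest to $|x|^2$, then $||x|^2-\lambda|\le|\nabla F(x)|/|x|$, and the component of $x$ outside the eigenspace of $\lambda$ is $O(|\nabla F(x)|)$.

\emph{Phase I.} Let $\ell=\iota\sqrt h$. We show that w.h.p.\ $|x_n^{(1)}|>\ell$ for some $n=o(\iota/h)$. Put $T=\lceil(\log\iota)^2/h\rceil$, $S=(\log\iota)^{-3}$ and $J=\lceil\sqrt\iota\rceil$. For $1\le j\le J$, let $I_j=[2jT-\tau,\,2jT+T]$. These blocks are disjoint and end by time $o(\iota/h)$. Let $x^j$ be a point of $\mathcal C$ nearest to $x_{2jT}$. Call $I_j$ \emph{quiet} if $|x_k-x^j|\le S$ for all $k\in I_j$.

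On the good event, all but $O(\iota^{1/4})$ blocks contribute at most $\iota^{-1/4}$ to the sum in \eqref{budget}. On such a block, $y$ has diameter at most $(2Th\iota^{-1/4})^{1/2}=o(S)$, and some $|g_k|$ is $o(S)$. By \eqref{eb}, the block is quiet.

Let $A_j$ be the event that $x^j$ is a saddle, $I_j$ is quiet, and $|x_k^{(1)}|\le\ell$ on $I_j$. By Assumption \ref{data} and compactness, the noise variance along $e_1$ is bounded below near the saddles. Apply Lemma \ref{escape} with $H=\nabla^2F(x^j)$, $e=e_1$, $\delta=O(S)$ and $\cU=\{|x-x^j|\le S,\ |x^{(1)}|\le\ell\}$. Its conditions hold because $hT\gg\log\iota$ and $ShT\to0$. Hence $\PP(A_j\mid\cF_{2jT})\le1-c'$.

Since $A_j\in\cF_{2(j+1)T}$, Azuma's inequality shows that w.h.p.\ at least $c'J/2$ of the events $A_j$ fail. As $J\gg\iota^{1/4}$, one of these failures occurs on a quiet block. That block contains the required $n$.

\emph{Phase II.} This step is deterministic on the preceding events. Let $p_k=y_k^{(1)}+\frac\mu{1-\mu}u_{k-1}^{(1)}$ and $a_k=\lambda_1-|y_{k-\tau_k}|^2\in[-\lambda_1,\lambda_1]$. Since $|u_k|=O(h)$, equation \eqref{perturbed} gives
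\[
|p_{k+1}-p_k-ha_kp_{k-\tau_k}|\le h\varepsilon,\qquad \varepsilon=O(\sqrt{h\iota}).
\]
We claim that $D_k:=\max_{k-\tau\le j\le k}|p_j-p_k|\le|p_k|/4+\varepsilon/\lambda_1$. If this holds before time $k$, then $\lambda_1h\tau\le1/7$ gives
\[
D_k\le h\tau\Big(\frac54\lambda_1(|p_k|+D_k)+2\varepsilon\Big)\le\frac5{28}(|p_k|+D_k)+\frac{2\varepsilon}{7\lambda_1},
\]
and the claim follows at time $k$. So we can write $p_{k+1}=(1+ha_kt_k)p_k+h\varepsilon_k$ with $t_k\in[\frac34,\frac54]$ and $|\varepsilon_k|\le2\varepsilon$.

Fix a small $\delta>0$, independent of $h$. Say that $k$ is \emph{settled} at $x^\circ\in\mathcal C$ if $|x_j-x^\circ|\le\delta$ for $k-\tau\le j\le k$. By \eqref{budget},
\[
\sum_{k<\bar K}\Big(|g_k|+\sum_{i=1}^\tau|u_{k-i}|\Big)^2=O(1/h+\tau^2h)=O(1/h).
\]
By \eqref{eb}, all but $O(1/h)$ times are therefore settled. At a time settled at a saddle, $a_k\ge\gamma_2/2$.

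Let $k_1$ be the first time settled at $x^*$ or $-x^*$. For $n\le k\le\min(k_1,\bar K)$ we obtain
\[
\Pi_k:=\prod_{j=n}^{k-1}(1+ha_jt_j)\ge c'e^{h\gamma_2(k-n)/4},\qquad
|p_k|\ge\Pi_k\Big(|p_n|-\sum_{j=n}^{k-1}\frac{2h\varepsilon}{\Pi_{j+1}}\Big)\ge\Pi_k\big(\ell-O(\sqrt{h\iota})\big).
\]
Since $p_k=O(1)$ and $\ell\gg\sqrt{h\iota}$, this forces $k_1\le3\iota/(h\gamma_2)$ for small $h$.

\emph{Phase III.} We now treat both cases. In case (b) we take $k_1=0$, which is settled at $x^*$ if $\delta_0$ is small. In that case, Lemma \ref{roots} shows that Assumption \ref{delay}(i) holds with $L=2\lambda_1$ for small $h$. So in both cases Lemma \ref{stable} applies to every eigenvalue of $H^*$, with decay rate at least $b=ch\gamma_2$.

Let $Z_k=-h\sum_{j=0}^{k-1}G^{H^*}_{k,j}\xi_j$. By Azuma's inequality, w.h.p.\ $|Z_k|=O(\sqrt{h\iota})$ for all $k\le\bar K$. Let $k_1$ be settled at $s'x^*$, and put $d_k=x_k-s'x^*-Z_k$. This sequence solves \eqref{linear} with $H=H^*$ and $|f_k|=O(|d_{k-\tau_k}|^2+h\iota)$. The increments of $x$ and $Z$ at time $k_1$ are $O(h)$, so $N_{k_1}\le2\delta$. Lemma \ref{stable} gives
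\[
|d_k|\le C'\delta e^{-b(k-k_1)}+C'h\sum_{j=k_1}^{k-1}e^{-b(k-j)}\big(|d_{j-\tau_j}|^2+h\iota\big).
\]
Since $b\tau=O(1)$, for small $\delta$ and $h$ an induction on $k$ yields
\[
|d_k|\le2C'\delta e^{-b(k-k_1)}+O(h\iota),\qquad k_1\le k\le\bar K .
\]
In particular, $x_k$ stays in the ball and $s'=s$. Choose the constant in $K$ so that $e^{-b(K/2-k_1)}\le h$ and $e^{-bK/4}\le h$. This choice depends only on $c$. Then $|d_k|=O(h\iota)$ for $K/2\le k\le\bar K$.

It remains to replace $\xi_j$ by $s\,\xi(x^*,X_j)$ in $Z_k$, for $K\le k\le\bar K$. The terms with $j<3K/4$ contribute $O(h)$. For the others, let $s''$ be the sign of $x^{(1)}_{\lceil K/2\rceil}$, which equals $s$ w.h.p. The function $\xi$ is odd in $x$ and Lipschitz near $\pm x^*$. So the variables
\[
\big(\xi_j-s''\xi(x^*,X_j)\big)\,\mathbf 1\big\{|x_{j-\tau_j}-s''x^*|\le C'\sqrt{h\iota}\big\}
\]
are martingale differences of size $O(\sqrt{h\iota})$, and w.h.p.\ all the indicators equal one. By Azuma's inequality, the replacement costs $O(h\iota)$ w.h.p. In the original coordinates, w.h.p.,
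\begin{equation}\label{expansion}
\max_{K\le k\le\bar K}|sv_k-e_1-V_k|=O(h\iota),\qquad V_k^{(1)}=0,\quad V_k^{(i)}=h\sum_{j=0}^{k-1}G^{\gamma_i}_{k,j}X_j^{(1)}X_j^{(i)}\ \ (i\ge2).
\end{equation}
Lemma \ref{stable} gives $\EE|V_K|^2\le Ch\sum_{i\ge2}\alpha_i^2/\gamma_i$. Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{sdde}}
Let $V^{[n]}$ solve \eqref{linear} with $H=\gamma_i$, $f_k=X_k^{(1)}X_k^{(i)}$ and zero history at time $n$. Then
\[
V_k^{[n]}=h\sum_{j=n}^{k-1}(1-\mu^{k-j})\big(-\gamma_iV^{[n]}_{j-\tau_j}+X_j^{(1)}X_j^{(i)}\big).
\]
For $k-n=O(1/h)$ this is bounded by Gronwall's inequality, so dropping the terms $\mu^{k-j}$ costs $O(h)$. The products $X_j^{(1)}X_j^{(i)}$ are i.i.d., centered, and have variance $\alpha_i^2$. By Donsker's theorem and Skorokhod's representation, we may assume that their partial sums, multiplied by $\sqrt h$, converge locally uniformly to $\alpha_iB$. Let $U$ solve \eqref{limit} with zero history. Subtract its integral equation from the one above, and use the continuity of $U$ and $\sup_k|h\tau_k-r|\to0$. Gronwall's inequality gives
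\begin{equation}\label{donsker}
h^{-1/2}V^{[n]}_{n+\lfloor t/h\rfloor}\to U(t)\quad\text{locally uniformly.}
\end{equation}

(1) Fix $a>r$ and take $n=K-\lfloor a/h\rfloor$. By Lemma \ref{stable}, $Y_k=V_k^{(i)}-V_k^{[n]}$ satisfies $\EE|Y_k|\le C'\sqrt h\,e^{-c'a}$ for $k\ge K-\max_j\tau_j$. It is bounded and unforced after time $n$. Summing \eqref{linear} gives
\[
Y_k=Y_K-h\gamma_i\sum_{j=K}^{k-1}Y_{j-\tau_j}+O(h).
\]
Hence $\EE\max_{K\le k\le K+t/h}|Y_k|\le C'(1+t)\sqrt h\,e^{-c'a}+O(h)$. Combine this with \eqref{expansion} and \eqref{donsker}, and let $h\to0$ and then $a\to\infty$.

(2) The truncated algorithm satisfies $x_k-x^*=-h\sum_{j=0}^{k-1}(1-\mu^{k-j})(\nabla F(x_{j-\tau_j})+\xi_j)$. By the inequalities of Azuma and Gronwall, w.h.p.\ $|x_k-x^*|=O(\sqrt{h\iota})$ for all $k\le t/h$. Linearizing $\nabla F$ in this sum costs $O(h\iota)$. So does replacing $\xi_j$ by $\xi(x^*,X_j)$, as in Phase III. Gronwall's inequality then gives $|v^{(i)}_k-V_k^{[0]}|=O(h\iota)$ w.h.p., and \eqref{donsker} applies. The limiting variance is $\alpha_i^2\int_0^t\Gamma^2$, which diverges when $\gamma_ir\ge\pi/2$.

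(3) Here $2\lambda_1h\ge\pi/(2\tau)>\vartheta$. Apply Lemma \ref{roots} to the eigenvalue $2\lambda_1$ of $H^*$. \qed

\subsection{Proof of Theorem \ref{second}}
Take $T=\lceil C\iota_0/(h\gamma)\rceil$ and $S=c/(\rho hT)$. Then $T\ge\max(\tau,1/(hL))$ and $2S\le L/\rho$, and we may assume $K\ge T$. On the event $\lambda_{\min}(\nabla^2F(x_n))\le-\gamma$, apply Lemma \ref{escape} with $H=\nabla^2F(x_n)$, its smallest eigenvalue, and the ball of radius $S$ around $x_n$. By Markov's inequality,
\begin{equation}\label{count}
\PP\big(\lambda_{\min}(\nabla^2F(x_n))\le-\gamma\big)\le CS^{-2}\,\EE\max_{n-\tau\le k\le n+T}|x_k-x_n|^2 .
\end{equation}
Abel summation in \eqref{filter} gives $|w_k|\le|w_a|+2\max_{a<l\le k}|\sum_{j=a}^{l-1}\xi_j|$ for $k>a\ge0$. By Doob's inequality, $\EE\max|w_k|^2\le CT\sigma^2$ over any window of length $2T$. Minkowski's inequality then gives $\EE\max|z_k|^2\le Ch^2T\sigma^2$ over such a window. So the expectation in \eqref{count} is at most
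\[
CT\sum_{k=n-\tau}^{n+T-1}\EE|u_k|^2+Ch^2T\sigma^2 .
\]
Average over $n<K$, and use \eqref{mean} with horizon $2K$, together with $hLT\ge1$. The resulting bound is $CS^{-2}(hT)^2\mathcal E_K\le C\rho^2\iota_0^4\gamma^{-4}\mathcal E_K$.

In the perturbed setting, replace the independent runs in the proof of Lemma \ref{escape} by the reflection coupling of \cite{jin}. The two runs share their samples, and their Gaussian perturbations are mirror images along $e$. They still have the same law. Now $\epsilon_k$ is an $N(0,4\sigma_0^2)$ multiple of $e$ plus a martingale difference with conditional second moment at most $L_0^2|d_{k-\tau_k}|^2$. After the exit time, keep only the Gaussian part. By \eqref{green}, the second part adds at most $CL_0h\sqrt T\,W$ to the bounds on $W$ and on $(\EE Z'^2)^{1/2}$. The proof therefore goes through with $\sigma$ replaced by $2\sigma_0$ and $\delta hT$ replaced by $\delta hT+L_0h\sqrt T$. The latter is small when $hL_0^2\iota_0\le c\gamma$. \qed

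\end{document}
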